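\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{condition}{Condition}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\I}{\mathcal{I}}

\title[Controls needed for inference on realized effects]{On the number of controls needed for finite-sample inference on realized treatment effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study distribution-free inference on the average of heterogeneous treatment effects when $N_1$ of $N$ units are treated and untreated potential outcomes are exchangeable. If they remain exchangeable conditionally on the effects, a bounded $(1-\gamma)$-confidence set for the realized average effect exists if and only if $N\ge 1/\gamma$. This holds for every $N_1$, without bounds or moment conditions. Prediction sets that allow arbitrary dependence between effects and untreated outcomes need $N\ge N_1/\gamma$, and so do methods that use the treated outcomes only through their mean. When controls outnumber treated units, we construct a bounded confidence interval that is valid for every $N\ge1/\gamma$. Under iid sampling, regularity conditions and a growth limit on the spread of the effects, it is asymptotically equivalent to the interval that knows the distribution of untreated outcomes, whether $N_1$ is fixed or grows.
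\end{abstract}

\maketitle

\section{Introduction}

When few units are treated and treatment effects are stochastic, researchers often give up on the expected effect and adopt one of three other goals: (i) testing a sharp null, (ii) constructing a confidence set for the realized average effect, conditionally on the effects, or (iii) constructing a prediction set for that average. \citet{AF} show that these goals are closely related. As the number of controls grows, an interval like those of \citet{CT} and \citet{FP} serves all three. It is a prediction set under arbitrary dependence between effects and untreated outcomes, and a confidence set for the realized effect if the two are independent. In that limit, independence changes the interpretation of the interval, but not the interval itself.

This note asks how many controls each goal requires before any bounded set can be reported. We consider $N_1$ treated units and $N_0$ controls, with $N=N_1+N_0$. Untreated outcomes are exchangeable, and coverage of at least $1-\gamma$ must hold in finite samples, whatever their distribution. The answers turn out to be very different:
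\[
\underbrace{\tbinom{N}{N_1}\ge 1/\gamma}_{\text{sharp nulls}}\,,\qquad
\underbrace{N\ge 1/\gamma}_{\text{realized effect}}\,,\qquad
\underbrace{N\ge N_1/\gamma}_{\text{prediction}}\,.
\]
The first threshold is the familiar resolution limit of permutation tests. The last follows from an outlier argument in the tradition of \citet{BS}. We include both for comparison. Our contribution concerns the realized effect, for which we assume that exchangeability holds conditionally on the effects.

First, we show that the threshold for the realized effect does not depend on $N_1$, although each treated unit has its own unrestricted effect. The main tool is an inequality for exchangeable vectors: adding a fixed vector reduces the range by more than half with probability at most $1/N$. We also find the exact threshold when untreated outcomes are iid.

Next, we show that this threshold can only be reached by using more of the treated outcomes than their mean. A level-$\gamma$ test that uses only their mean has power at most $\gamma N/N_1$, however large the effect. This covers the class of tests studied by \citet{AF}. It also covers the existing finite-sample methods that we know to be valid in our model. The block procedure of \citet{LX} depends on the effects only through their average. The regression tests of \citet{LB}, \citet{WWW} and \citet{Guan} are invariant to the nuisance coefficients, which here are the differences between individual effects. None of these methods can therefore be always bounded, with guaranteed coverage $1-\gamma$, when $N<N_1/\gamma$.

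Finally, for $N_0>N_1$, we construct a bounded interval that is valid for every $N\ge1/\gamma$ and has no first-order cost in regular large samples. Suppose untreated outcomes are iid, with a positive density on an interval and four moments, and that the effects have range $o(\sqrt{N_1}+\sqrt{N/N_1})$. Then its endpoints agree to first order with those of the interval that knows the distribution of untreated outcomes. If the treated share stays bounded away from $\gamma$ from above, no valid procedure has this property for all effects whose range is of a larger order. Earlier intervals that combine finite-sample validity with asymptotic exactness, for means and regression coefficients, require known bounds on the support or on moments \citep{RW,DGG}. Ours requires neither, because the range inequality extracts a bound from the data.

Overall, independence between effects and untreated outcomes does more in finite samples than justify a conditional interpretation. It divides by $N_1$ the sample size at which bounded inference becomes possible.

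\section{Leading example}

This section describes the mechanism informally. Statements and proofs are given in Section \ref{sec_general}.

\subsection{Setup}
Five of fifty states adopt a policy. The outcome is the change in employment between two periods, so the difference in means is a difference-in-differences estimator. Untreated outcomes are exchangeable across states, and the five effects may differ arbitrarily. We want a $95\%$ interval for their average.

\subsection{Why a prediction set cannot be bounded}
Suppose that one state, chosen at random, suffers an enormous negative shock. With probability $5/50$, it is a treated state. If effects may depend on untreated outcomes, the policy may act as insurance and offset the shock exactly. The data then look ordinary, although the average effect is enormous. Since this happens with probability $10\%$, no $95\%$ prediction set can dismiss it.

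\subsection{Why a confidence set for the realized effect can}
Now suppose that effects are independent of untreated outcomes. The policy may still have an enormous effect in one state, but that state is not chosen in response to the shock. The two coincide with probability $1/50$. Otherwise, the data show a large dispersion, and the interval can widen. Assigning enormous effects to several states does not help to hide the shock. If these effects are unequal, they are visible unless several shocks land in exactly the right places. If they are equal, the shocked state stands out.

This suggests that the largest probability of a hidden shock falls from $N_1/N$ to $1/N$. Lemma \ref{lem_range} proves this for all configurations of shocks and effects. Table \ref{tab} shows the consequences.

\begin{table}[h]
\caption{Smallest number of controls for which a bounded $95\%$ set exists under exchangeability (Proposition \ref{prop_threshold}).}
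\label{tab}
\begin{tabular}{lrrrr}
\hline
Number of treated units & 1 & 2 & 5 & 9\\
\hline
Inverted tests of sharp nulls & 19 & 5 & 2 & 2\\
Confidence set for the realized effect & 19 & 18 & 15 & 11\\
Prediction set & 19 & 38 & 95 & 171\\
\hline
\end{tabular}
\end{table}

\section{General results}
\label{sec_general}

\subsection{Setting}
We condition on treatment assignment. The treated units are $T=\{1,\dots,N_1\}$ and the untreated units are $U=\{N_1+1,\dots,N\}$, with $N_1,N_0\ge1$. Write $\epsilon_i=Y_i(0)$. Let $\alpha_i=Y_i(1)-Y_i(0)$ for $i\in T$, and set $\alpha_i=0$ for $i\in U$. We call any vector in $\R^N$ that vanishes on $U$ an \emph{effect vector}. The observed outcomes and the target are
\[
Y=\epsilon+\alpha,\qquad \bar\alpha=\frac1{N_1}\sum_{i\in T}\alpha_i .
\]

For $y\in\R^N$ and a set of units $A$, let $\bar y_A$, $s_A(y)$ and $R_A(y)$ be the mean, the standard deviation (with divisor $|A|$) and the range of $(y_i)_{i\in A}$. We omit $A$ when it contains all units. The indicator vector of $A$ is $\one_A$, and $\one_j=\one_{\{j\}}$. For a set $B$ of $N_1$ units, define
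\[
\Delta_B(y)=\bar y_B-\bar y_{B^c},\qquad \hat\beta=\Delta_T(Y),\qquad \kappa=\sqrt{1/N_1+1/N_0}.
\]
The error of the difference in means then satisfies
\begin{equation}
\label{eq_error}
\hat\beta-\bar\alpha=\Delta_T(\epsilon),\qquad |\Delta_T(\epsilon)|\le R(\epsilon).
\end{equation}

\subsection{Three types of finite-sample guarantees}
Fix $\gamma\in(0,1)$. Let $\C$ be a measurable rule that maps $y\in\R^N$ to a subset of $\R$. We say that $\C$ is \emph{bounded} if $\C(y)$ is bounded for every $y$.

\begin{definition}
\label{def_sharp}
$\C$ is valid for sharp nulls if $P[c\in\C(\epsilon+c\one_T)]\ge1-\gamma$ for every $c\in\R$ and every exchangeable $\epsilon$.
\end{definition}

\begin{definition}
\label{def_real}
$\C$ is a confidence set for the realized effect if $P[\bar\alpha\in\C(Y)\mid\alpha]\ge1-\gamma$ almost surely whenever $\epsilon$ is exchangeable conditionally on $\alpha$.
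\end{definition}

\begin{definition}
\label{def_pred}
$\C$ is a prediction set if $P[\bar\alpha\in\C(Y)]\ge1-\gamma$ for every joint law of $(\epsilon,\alpha)$ under which $\epsilon$ is exchangeable.
\end{definition}

By conditioning, Definition \ref{def_real} is equivalent to coverage for every fixed effect vector and every exchangeable $\epsilon$. We use it in this form. Each definition is therefore at least as demanding as the one before it.

The model in Definition \ref{def_real} contains that of Assumptions 2.1 and 2.2 of \citet{AF}, in which the $\epsilon_i$ are iid and independent of the effects. It also contains the conditionally iid case in their Remark 5. It does not restrict the marginal law of $\alpha$. It is nevertheless a substantive assumption: random assignment makes $\epsilon$ exchangeable, but not conditionally on the effects of the treated.

The following is Condition 1 of \citet{AF}, stated for sets.

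\begin{condition}
\label{cond_mean}
$\C(y)$ depends on $(y_i)_{i\in T}$ only through $\bar y_T$.
\end{condition}

\subsection{Bounding the range of the untreated outcomes}
By \eqref{eq_error}, an upper confidence bound for $R(\epsilon)$ yields a confidence interval. The difficulty is that $N_1$ coordinates of $\epsilon$ are observed only after unknown shifts. Define
\[
W(y)=R_T(y)+2R_U(y).
\]
This measure of dispersion does not change if a constant is added to all treated outcomes.

\begin{lemma}
\label{lem_range}
Let $\epsilon$ be exchangeable, and let $a\in\R^N$ be fixed.
\begin{enumerate}
\item[(a)] $P[R(\epsilon)>2R(\epsilon+a)]\le 1/N$.
\item[(b)] If $a$ is an effect vector and $N_0>N_1$, then $P[R(\epsilon)>2W(\epsilon+a)]\le1/N$.
\end{enumerate}
\end{lemma}

\begin{proof}
We average over cyclic shifts, in the manner of \citet{Katona}. Conditioning on the order statistics $x_1\le\dots\le x_N$, we may take $\epsilon_i=x_{\pi(i)}$, where $\pi$ is a uniformly random permutation. For $k=0,\dots,N-1$, set $e^k_i=x_{\pi(i)+k}$, with indices modulo $N$, and $y^k=e^k+a$. Each $e^k$ has the same law as $\epsilon$.

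Fix $l<k$, and put $h=k-l$ and $d=e^k-e^l=y^k-y^l$. The coordinates of $d$ are the numbers $x_{j+h}-x_j$, $j=1,\dots,N$. They include $x_{h+1}-x_1$ and $x_h-x_N$. Hence
\begin{equation}
\label{eq_separated}
R(d)\ge (x_N-x_1)+(x_{h+1}-x_h)\ge R(x).
\end{equation}

(a) Since $R(d)\le R(y^k)+R(y^l)$, inequality \eqref{eq_separated} shows that the $N$ events $\{R(x)>2R(y^k)\}$ are disjoint. They have the same probability, which is therefore at most $1/N$.

(b) By the same argument, it suffices to show that $R(d)\le W(y^k)+W(y^l)$. Put
\[
r_0=R_U(y^k)+R_U(y^l),\qquad r_1=R_T(y^k)+R_T(y^l).
\]
Let $A_k=\{\pi(i)+k:i\in U\}$ be the set of ranks that $e^k$ assigns to the controls, and define $A_l$ likewise. These sets intersect because $N_0>N/2$. As $a$ vanishes on $U$, all $x_j$ with $j\in A_k\cup A_l$ lie in one interval of length $r_0$. It follows that $|d_i|\le r_0$ for $i\in U$. Moreover,
\[
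\sum_{i\in T}d_i=\sum_{j\in A_l\setminus A_k}x_j-\sum_{j\in A_k\setminus A_l}x_j .
\]
The two sums on the right have the same number of terms, at most $N_1$, so $|\bar d_T|\le r_0$. Since $R_T(d)\le r_1$, we obtain $|d_i|\le r_0+r_1$ for $i\in T$. Thus two treated coordinates of $d$ differ by at most $r_1$, and any other pair differs by at most $2r_0+r_1=W(y^k)+W(y^l)$.
\end{proof}

Both constants in part (a) are sharp. If $\epsilon=\one_J$ with $J$ uniform, and $a=-\one_1$, the probability equals $1/N$. For the factor $2$, let $N\ge4$ be even, let $\epsilon$ be a random permutation of $(-1,0,\dots,0,1)$, and let $a$ equal $1/2$ on half of the units and $-1/2$ on the rest. Then $R(\epsilon)=2R(\epsilon+a)$ with probability greater than $1/4$.

\subsection{Existence of bounded sets}
The next lemma formalizes the hidden shocks of the leading example. It also applies to rules that use auxiliary randomization.

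\begin{lemma}
\label{lem_outlier}
Let $\xi$ be exchangeable, let $a$ be a fixed effect vector, and let $c\in\R$.
\begin{enumerate}
\item[(a)] If $\C$ is valid for sharp nulls and $a$ is constant on $T$, then $P[c\notin\C(\xi+a)]\le\gamma\binom N{N_1}$.
\item[(b)] If $\C$ is a confidence set for the realized effect, then $P[c\notin\C(\xi+a)]\le\gamma N$.
\item[(c)] If $\C$ is a prediction set, or if it is valid for sharp nulls and satisfies Condition \ref{cond_mean}, then $P[c\notin\C(\xi+a)]\le\gamma N/N_1$.
\item[(d)] If $\C$ is a confidence set for the realized effect, then for every $H\in\R$ there is a $j\in T$ such that $P[0\notin\C(\xi+H\one_j)]\le\gamma N/N_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $J$ be a uniformly random unit and $B$ a uniformly random set of $N_1$ units, both independent of $\xi$. Put $M=N_1(c-\bar a_T)$. In (a)--(c), we choose an exchangeable $\epsilon$ and effects with average $c$, so that $\C(Y)=\C(\xi+a)$ on an event $E$ independent of $\xi$. Validity then gives $P[E]\,P[c\notin\C(\xi+a)]\le\gamma$.

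For (a), take $\epsilon=\xi-(M/N_1)\one_B$, $\alpha=c\one_T$ and $E=\{B=T\}$. For (b), take $\epsilon=\xi-M\one_J$, $\alpha=a+M\one_1$ and $E=\{J=1\}$. For (c), take the same $\epsilon$ and $E=\{J\in T\}$. For a prediction set, let $\alpha=a+M\one_J$ on $E$ and $\alpha=c\one_T$ otherwise. Under Condition \ref{cond_mean}, let $\alpha=c\one_T$; on $E$, the control outcomes and the treated mean are then those of $\xi+a$.

For (d), take $\epsilon=\xi+H\one_J$ and $\alpha=0$. Validity gives $N^{-1}\sum_{j\in T}P[0\notin\C(\xi+H\one_j)]\le\gamma$.
\end{proof}

\begin{proposition}
\label{prop_threshold}
A bounded set satisfying Definition \ref{def_sharp}, \ref{def_real} or \ref{def_pred} exists if and only if $\gamma\ge\gamma^*$, where, respectively,
\[
\gamma^*=\binom N{N_1}^{-1},\qquad \gamma^*=\frac1N,\qquad \gamma^*=\frac{N_1}N .
\]
If $\gamma\ge1/N$, then $\hat\beta\pm2R(Y)$ is a confidence interval for the realized effect, and so is $\hat\beta\pm2W(Y)$ when $N_0>N_1$. A bounded confidence set for the realized effect that satisfies Condition \ref{cond_mean} exists if and only if $\gamma\ge N_1/N$.
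\end{proposition}

\begin{proof}
If $\C$ is bounded, then $P[c\notin\C(\xi+a)]\to1$ as $c\to\infty$. All the necessity claims thus follow from Lemma \ref{lem_outlier}(a)--(c). The two intervals for the realized effect are valid by \eqref{eq_error} and Lemma \ref{lem_range}.

For sharp nulls, use $[-2\rho,2\rho]$, where $\rho=\max_i|Y_i|$. If a true value $c>0$ is excluded, every treated $\epsilon_i$ is strictly below every control $\epsilon_j$. This has probability at most $\binom N{N_1}^{-1}$. The case $c<0$ is symmetric.

For prediction, use $\bar Y_T\pm\max_{j\in U}|Y_j|$, which satisfies Condition \ref{cond_mean}. It misses $\bar\alpha$ only if $\max_{i\in T}|\epsilon_i|>\max_{j\in U}|\epsilon_j|$. This has probability at most $N_1/N$.
\end{proof}

The impossibility is not confined to unusual data. By Lemma \ref{lem_outlier} and Fatou's lemma, a valid set is unbounded with probability at least $1-\gamma/\gamma^*$ even if outcomes are in fact Gaussian and the treatment has no effect.

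\begin{remark}
Remark 3 of \citet{AF} observes that dependence on the dispersion of the treated outcomes can invalidate a test of the realized effect. Proposition \ref{prop_threshold} shows that, when $1/\gamma\le N<N_1/\gamma$, every bounded confidence set must depend on how the treated outcomes differ from each other.
\end{remark}

\begin{remark}
The usual permutation test of the difference in means does not serve all three goals in finite samples, because its reference distribution depends on the individual effects. With $N_1=5$ and $N_0=6$, its p-value tends to $1/462$ as $|c|\to\infty$. Inverting it at $\gamma=0.05$ thus gives a bounded set. Since $N<20$, this set satisfies neither Definition \ref{def_real} nor Definition \ref{def_pred}.
\end{remark}

The gap between the realized effect and prediction is not an artifact of allowing all exchangeable laws. Under iid sampling, it becomes wider.

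\begin{proposition}
\label{prop_iid}
Replace ``exchangeable'' by ``iid'' in Definitions \ref{def_real} and \ref{def_pred}. A bounded confidence set for the realized effect then exists if and only if
\[
\gamma\ge g_N\coloneqq\frac1N\Big(1-\frac1N\Big)^{N-1}.
\]
A bounded prediction set exists if and only if $\gamma\ge N_1/N$.
\end{proposition}

\begin{proof}
See Appendix \ref{app_iid}.
\end{proof}

At the $95\%$ level, eight units are therefore necessary and sufficient for the realized effect. The interval used in the proof, $\pm4\max_i|Y_i|$, always contains zero and serves only to locate the threshold. It resembles the single-observation interval of \citet{AR}. A similar gain of a factor of about $e$ from iid sampling appears in conformal prediction \citep{Vovk}.

\subsection{Constructing intervals of the usual length}
The intervals in Proposition \ref{prop_threshold} do not shrink as the sample grows. We now give two refinements. The first is the textbook pooled $t$-interval with a larger critical value. Let $S^2=(N_1s_T(Y)^2+N_0s_U(Y)^2)/(N-2)$.

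\begin{proposition}
\label{prop_t}
If $\gamma>2/(N-1)$, then $\hat\beta\pm k\kappa S$, with $k^2=(N-2)/((N-1)\gamma-2)$, is a confidence interval for the realized effect.
\end{proposition}

\begin{proof}
Condition on the order statistics of $\epsilon$. If they are all equal, then $\hat\beta=\bar\alpha$. Otherwise, rescale $\epsilon$ and $\alpha$ so that $\sum_i(\epsilon_i-\bar\epsilon)^2=1$. Exchangeability gives $E[(u'\epsilon)^2]=1/(N-1)$ for every unit vector $u$ whose coordinates sum to zero. One variable of this form is $X_1=\Delta_T(\epsilon)/\kappa$.

Let $Q$ be the projection onto the orthogonal complement of $\one_T$ and $\one_U$. Put $X_2=(Q\alpha)'\epsilon/\|Q\alpha\|$, or $X_2=0$ if $Q\alpha=0$. Discarding the component along $Q\alpha$, we get
\[
(N-2)S^2=\|Q\alpha+Q\epsilon\|^2\ge\|Q\epsilon\|^2-X_2^2=1-X_1^2-X_2^2 .
\]
The interval misses $\bar\alpha$ when $X_1^2>k^2S^2$, which implies $(1+(N-2)/k^2)X_1^2+X_2^2>1$. By Markov's inequality, this has probability at most $(2+(N-2)/k^2)/(N-1)=\gamma$.
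\end{proof}

For $\gamma=0.05$, the critical value is $5.76$ at $N=100$ and tends to $4.47$. The interval is also inflated by the variance of the effects. Our main construction removes both costs asymptotically.

Assume $N_0>N_1$. Let $P^*$ denote probability over a uniformly random set $B$ of $N_1$ units. For a candidate vector $e\in\R^N$ of untreated outcomes, define
\begin{gather*}
Z_B(e)=\frac{\Delta_B(e)}{\kappa\, s_{B^c}(e)},\\
p(e)=2\min\big\{P^*[Z_B(e)\ge Z_T(e)],\;P^*[Z_B(e)\le Z_T(e)]\big\},
\end{gather*}
where $0/0=0$ and otherwise $x/0=\pm\infty$ according to the sign of $x$. We consider only candidates that agree with the controls and respect Lemma \ref{lem_range}(b):
\[
\mathcal E(Y)=\{e\in\R^N:\ e_j=Y_j\text{ for all }j\in U,\ \ R(e)\le2W(Y)\}.
\]
Our interval is the convex hull of the average effects implied by the candidates that are not rejected:
\begin{equation}
\label{eq_interval}
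\I^*=\operatorname{conv}\big\{\hat\beta-\Delta_T(e):\ e\in\mathcal E(Y),\ p(e)>\gamma-1/N\big\}.
\end{equation}
Restricting nuisance parameters to a preliminary confidence set is the device of \citet{BB}, and studentizing permutation statistics follows \citet{Janssen} and \citet{CR}. The new ingredient is $\mathcal E(Y)$. The interval has no tuning parameters and uses the treated outcomes only through their mean and range. Adding a constant to all treated outcomes shifts it by that constant.

We compare $\I^*$ with the infeasible interval
\[
\I^\circ=\big[\hat\beta-q_N(1-\gamma/2),\ \hat\beta-q_N(\gamma/2)\big],
\]
where $q_N$ is the true quantile function of $\Delta_T(\epsilon)$. The comparison is along any sequence with $N\to\infty$ and $1\le N_1<N_0$. Put $b_N=\sqrt{N_1}+\sqrt{N/N_1}$.

\begin{assumption}
\label{ass_regular}
The $\epsilon_i$ are iid from a fixed distribution with finite variance $\sigma^2$, whose density is positive on an interval (possibly $\R$) and zero elsewhere. The effects are fixed or conditioned on. Moreover, $R(\epsilon)=o_P(b_N)$ and $R_T(\alpha)=o(b_N)$.
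\end{assumption}

The condition on $R(\epsilon)$ follows from finite variance if $N_1$ is bounded or $N_1/N$ is bounded away from zero. Since $b_N\ge2N^{1/4}$, it holds for every sequence $N_1$ if the fourth moment is finite. The average effect is unrestricted.

\begin{proposition}
\label{prop_main}
Let $N_0>N_1$.
\begin{enumerate}
\item[(a)] For every $N\ge1/\gamma$, $\I^*$ is a bounded confidence set for the realized effect in the sense of Definition \ref{def_real}.
\item[(b)] Under Assumption \ref{ass_regular}, each endpoint of $\I^*$ differs from the corresponding endpoint of $\I^\circ$ by $o_P(N_1^{-1/2})$.
\item[(c)] Suppose that $\liminf N_1/N>\gamma$, that $H_N/b_N\to\infty$, and that $\epsilon$ is as in Assumption \ref{ass_regular}. Then no sequence of confidence sets for the realized effect has the property in (b) for all sequences of effects with $R_T(\alpha)\le H_N$.
\end{enumerate}
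\end{proposition}

\begin{proof}
See Appendix \ref{app_main}.
\end{proof}

For fixed $N_1$, part (b) says that $\I^*$ is asymptotically the interval in Lemma 3 of \citet{AF}. When $N_1\to\infty$, it is asymptotically $\hat\beta\pm z_{1-\gamma/2}\sigma\kappa$, where $z_{1-\gamma/2}$ is the normal quantile. This is the large-sample interval for the sample average effect on the treated \citep{Robins,SS}, and its length does not involve the variance of the effects. Whenever $N_1/N>\gamma$, Lemma \ref{lem_outlier}(c) shows that these two benchmark intervals lack the finite-sample guarantee that $\I^*$ has.

\begin{remark}
Computing $\I^*$ requires a search over the $N_1$ treated coordinates of $e$. We do not provide a fast algorithm for large $N_1$, and part (b) does not say how close $\I^*$ is to $\I^\circ$ at a given sample size. Our results also rely on exchangeability, so they do not cover the heteroskedastic model of \citet{FP}.
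\end{remark}

\appendix

\section{Proof of Proposition \ref{prop_iid}}
\label{app_iid}

\subsection{Realized effect}
For necessity, let the $\epsilon_i$ be iid, equal to $-M$ with probability $1/N$ and to $0$ otherwise. Let $\alpha=M\one_1$, with $M\neq0$. Then $Y=0$ with probability $g_N$. If $\gamma<g_N$, validity forces $M/N_1\in\C(0)$ for every such $M$, so $\C$ is not bounded.

For sufficiency, fix $\alpha$ and put $A=\max_i|\alpha_i|\ge|\bar\alpha|$. We show that $P[4\max_i|Y_i|<A]\le g_N$, so that $\pm4\max_i|Y_i|$ is valid. We may assume $A>0$ and, after relabeling and changing signs, $\alpha_1=-A$. The event requires $\epsilon_i\in I_i=(-\alpha_i-A/4,-\alpha_i+A/4)$ for every $i$. In particular,
\[
I_1=(3A/4,5A/4),\qquad I_N=(-A/4,A/4).
\]
No interval of length $A/2$ meets both. We can therefore split the other $N-2$ intervals into $r-1$ that are disjoint from $I_1$ and $t-1$ that are disjoint from $I_N$, where $r,t\ge1$ and $r+t=N$. Put $u=P[\epsilon_1\in I_1]$ and $v=P[\epsilon_1\in I_N]$, so that $u+v\le1$. The probability of the event is at most
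\[
u(1-u)^{r-1}\,v(1-v)^{t-1}.
\]
Note that $g_k=\max_{x\in[0,1]}x(1-x)^{k-1}$, and that $1/(4k)\le g_k\le1/(2k)$ for $k\ge2$. If $t=1$, the display is at most $u(1-u)^{N-1}\le g_N$. The case $r=1$ is symmetric. If $r,t\ge2$, it is at most $g_rg_t\le1/(4rt)\le1/(4N)\le g_N$.

\subsection{Prediction}
Sufficiency follows from Proposition \ref{prop_threshold}. For necessity, let $\C$ be a bounded prediction set, and fix an integer $K$. Choose $0=M_1<\dots<M_K$ recursively, so that $-M_{k+1}/N_1$ lies strictly below $\C(y)$ for each of the finitely many $y$ that vanish on $T$ and take values in $\{M_1,\dots,M_k\}$ on $U$.

Let the $\epsilon_i$ be iid uniform on $\{M_1,\dots,M_K\}$, and let $Y_i(1)=0$. Suppose that the $\epsilon_i$ are distinct and that the largest, say $M_{k+1}$, belongs to a treated unit. Then $\bar\alpha=-\bar\epsilon_T\le-M_{k+1}/N_1$, so $\bar\alpha\notin\C(Y)$. This event has probability at least $(N_1/N)(1-N^2/K)$. Letting $K\to\infty$ gives $\gamma\ge N_1/N$. \qed

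\section{Proof of Proposition \ref{prop_main}}
\label{app_main}

\subsection{Part (a)}
Fix $\alpha$. By Lemma \ref{lem_range}(b), $P[\epsilon\notin\mathcal E(Y)]\le1/N$. Given the order statistics of $\epsilon$, the law of $Z_T(\epsilon)$ is the $P^*$-law of $Z_B(\epsilon)$. Hence $P[p(\epsilon)\le\gamma-1/N]\le\gamma-1/N$. Outside these two events, taking $e=\epsilon$ in \eqref{eq_interval} shows that $\bar\alpha\in\I^*$. Boundedness follows from $|\Delta_T(e)|\le R(e)\le2W(Y)$ for $e\in\mathcal E(Y)$.

\subsection{Part (b)}
Both intervals are unchanged by a common shift of all outcomes and are scale equivariant. We may thus assume $E[\epsilon_i]=0$ and $\sigma=1$. It suffices to show that every subsequence has a further subsequence along which the claim holds. We may therefore assume that $N_1$ is constant or tends to infinity, and that one of two cases holds:
\[
\text{(I)}\quad N_1^2/N\to0,\qquad\qquad \text{(II)}\quad \liminf N_1^2/N>0.
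\]

Let $G$ be the distribution function of $\sqrt{N_1}\,\bar\epsilon_T$ if $N_1$ is constant, and the standard normal distribution function otherwise. Then $\Delta_T(\epsilon)/\kappa$ converges in law to $G$. By the assumption on the density, $G$ is continuous, and strictly increasing where $0<G<1$. Consequently,
\begin{equation}
\label{eq_oracle}
\frac{q_N(\gamma/2)}{\kappa}\to x_-\coloneqq G^{-1}(\gamma/2),\qquad
\frac{q_N(1-\gamma/2)}{\kappa}\to x_+\coloneqq G^{-1}(1-\gamma/2).
\end{equation}

\medskip\noindent\emph{Step 1: fixing the data.}
We have $s_U(Y)\to1$ in probability, and $W(Y)\le R_T(\alpha)+3R(\epsilon)=o_P(b_N)$. In case (I), also $\sqrt{N_1}\,\bar Y_U\to0$ in probability. In that case, let $\hat G(x)$ be the fraction of sets $B\subset U$ of size $N_1$ with $\sqrt{N_1}\,\bar Y_B\le x$. This is a U-statistic of order $N_1$ in $N_0$ iid variables. Its variance is at most $N_1/N_0$ times that of its kernel \citep{Hoeffding}, and its mean tends to $G(x)$. Thus $\hat G(x)\to G(x)$ in probability.

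Place all samples on one probability space. Along a further subsequence, these convergences hold almost surely, simultaneously for all rational $x$. Fix a realization for which they hold. In Steps 2 and 3, we show that, for \emph{every} sequence of candidates $e\in\mathcal E(Y)$,
\begin{equation}
\label{eq_perm}
Z_B(e)\text{ converges in law to }G\text{ under }P^*.
\end{equation}
Every such sequence satisfies $R(e)=o(b_N)$ and
\begin{equation}
\label{eq_anova}
s(e)^2=\frac{N_0}Ns_U(Y)^2+\frac{N_1}Ns_T(e)^2+\frac{N_1N_0}{N^2}\Delta_T(e)^2 .
\end{equation}
In particular, $\liminf s(e)^2\ge1/2$.

\medskip\noindent\emph{Step 2: the denominator.}
Write
\[
s_{B^c}(e)^2=\frac1{N_0}\sum_{j\notin B}(e_j-\bar e)^2-(\bar e_{B^c}-\bar e)^2 .
\]
Under $P^*$, the first term has mean $s(e)^2$ and variance at most $R(e)^2s(e)^2/N_0$. The subtracted term has mean at most $s(e)^2/N_0$. Since $b_N\le2\sqrt N$ and $N_0>N/2$, we have $R(e)^2/N_0\to0$. Hence $s_{B^c}(e)/s(e)\to1$ in $P^*$-probability.

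\medskip\noindent\emph{Step 3: the numerator.}
It remains to show that $G$ is the limit law of
\begin{equation}
\label{eq_num}
\frac{\Delta_B(e)}{\kappa\,s(e)}=\sqrt{\frac N{N_0}}\;\frac{\sqrt{N_1}\,(\bar e_B-\bar e)}{s(e)} .
\end{equation}

In case (I), $b_N=O(\sqrt{N/N_1})$, so $N_1R(e)^2/N\to0$. Since $N_0/N\to1$, equation \eqref{eq_anova} gives $s(e)\to1$. From $\bar e=\bar Y_U+(N_1/N)\Delta_T(e)$, we get
\[
\sqrt{N_1}\,|\bar e|\le\sqrt{N_1}\,|\bar Y_U|+\frac{N_1}{\sqrt N}\sqrt{\frac{N_1}N}\,R(e)\to0 .
\]
Finally, $P^*[B\cap T\ne\emptyset]\le N_1^2/N\to0$. Conditionally on $B\subset U$, the variable $\sqrt{N_1}\,\bar e_B$ has distribution function $\hat G$. Thus \eqref{eq_num} converges in law to $G$.

In case (II), $N_1\to\infty$, so $G$ is standard normal. Also $b_N=O(\sqrt{N_1})$, so $R(e)^2/N_1\to0$. The central limit theorem for simple random sampling (\citealp{Hajek}; \citealp[Theorem 1]{LD}) states that the standardized mean $\bar e_B$ is asymptotically standard normal if
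\[
\frac{\max_i(e_i-\bar e)^2}{s(e)^2\min\{N_1,N_0\}}\to0 .
\]
This condition holds here. Since \eqref{eq_num} has mean zero and variance $N/(N-1)$, it converges in law to $G$. This proves \eqref{eq_perm}.

\medskip\noindent\emph{Step 4: the endpoints.}
As $G$ is continuous, the distribution functions in \eqref{eq_perm} converge uniformly. As the sequence of candidates was arbitrary,
\begin{equation}
\label{eq_pvalue}
\sup_{e\in\mathcal E(Y)}\big|p(e)-2\min\{G(Z_T(e)),\,1-G(Z_T(e))\}\big|\to0 .
\end{equation}
Hence, for every $\eta>0$, all candidates retained in \eqref{eq_interval} eventually satisfy $x_--\eta\le Z_T(e)\le x_++\eta$.

Conversely, fix $x\in(x_-,x_+)$. Let $e$ agree with $Y$ on $U$ and equal $t_N=\bar Y_U+\kappa s_U(Y)x$ on $T$, so that $Z_T(e)=x$. We check that eventually $e\in\mathcal E(Y)$.

In case (I), choose rationals $x',x''$ with $x_-<x'<x<x''<x_+$. Eventually $\hat G(x')>0$ and $\hat G(x'')<1$. Thus some control outcome is at most $x'/\sqrt{N_1}$, and some control outcome exceeds $x''/\sqrt{N_1}$. Since $\sqrt{N_1}\,t_N\to x$, the value $t_N$ eventually lies between them, and $R(e)=R_U(Y)\le2W(Y)$. In case (II), $\kappa\to0$, so eventually $R(e)\le(1+\kappa|x|)R_U(Y)\le2W(Y)$.

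By \eqref{eq_pvalue}, this candidate is eventually retained. The infimum and supremum of $Z_T(e)$ over retained candidates therefore converge to $x_-$ and $x_+$. Now $\Delta_T(e)=\kappa s_U(Y)Z_T(e)$, $s_U(Y)\to1$ and $\kappa\le\sqrt{2/N_1}$. Together with \eqref{eq_oracle}, this proves part (b).

\subsection{Part (c)}
Let $\C$ be any sequence of confidence sets for the realized effect. By Lemma \ref{lem_outlier}(d), there are effect vectors $\alpha=H_N\one_j$, with $j\in T$ depending on $N$, such that
\[
\liminf P[0\in\C(Y)]\ge1-\gamma\limsup N/N_1>0 .
\]
These effects satisfy $R_T(\alpha)\le H_N$. Under them, Chebyshev's inequality shows that the lower endpoint of $\I^\circ$ is $H_N/N_1+O_P(N_1^{-1/2})$. Since $H_N/\sqrt{N_1}\to\infty$, the property in part (b) would imply $P[0\in\C(Y)]\to0$, a contradiction. \qed

\end{document}
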